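# Connectivity versus Dimension in Holographic Interconnections

Claude

*Autonomous unpublished manuscript*

How many neurons can one hologram serve if each neuron has at most $D$ synapses? For two fully connected layers and a crystal $N$ wavelengths on a side, the known answer is of order $N^{3/2}$. We consider arbitrary wiring with $D$ fixed. Each synapse must have a grating that couples no other pair of neurons, and the positions of the neurons may be chosen to suit the wiring. We prove that the answer is then
$$N^{\min\{2,\ 3/2+2/D\}-o(1)}.$$
For a planar hologram, $3/2$ is replaced by $1$. More generally, with $S$ degrees of freedom and the best fixed grid of $P\le N^2$ sites, the answer is $\min\{P,\sqrt S\,P^{1/D}\}$ up to a factor $N^{o(1)}$. As a by-product, we determine the exponent in the order of the abelian groups needed to obtain all graphs of maximum degree $D$ as induced subgraphs of Cayley graphs.

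## 1 Introduction

A volume hologram connects two neurons by a grating whose wave vector is the difference of their wave vectors. The same grating also connects every other pair with nearly the same difference. A crystal $N$ wavelengths on a side resolves about $N^2$ directions but only about $N^3$ gratings, so full planes of neurons suffer cross talk. Abu-Mostafa and Psaltis [1, §4.3] describe the remedy, which is to put the neurons on fractal grids of dimension $3/2$. These grids were developed in [2,3], and grids for local connection patterns were designed and tested in [4]. Other remedies change the architecture, for instance by inserting a one-dimensional code between two holograms [5].

The exponent $3/2$ comes from counting the weights of a fully connected network. Another part of [1] is concerned with connectivity, the number of synapses per neuron, and it is natural to put the two subjects together. A network with $N^2$ neurons and bounded connectivity needs only a vanishing fraction of the available gratings. Does it still need a grid of dimension $3/2$?

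There is a reason to think so. A pair of neurons that is not supposed to be connected still has a difference vector, and that vector must avoid every recorded grating. If many more than $N^{3/2}$ neurons are scattered at random, a typical grating is matched by many such pairs, however few gratings are recorded.

We show that neither count gives the right answer. Every network of connectivity at most four can be realized with $N^{2-o(1)}$ neurons, nearly all that the optics can resolve. Beyond four the dimension is $3/2+2/D$, and networks with random wiring cannot do better. The construction works on the exact sphere of wave vectors and within any prescribed apertures. It allows feedback and lateral connections. We know of no earlier result that passes $N^{3/2}$ for arbitrary wiring.

Two of our tools come from combinatorics. The first is Behrend's construction of sets without arithmetic progressions [6], whose use for obtaining unique representations goes back to Ruzsa and Szemerédi [7]. The second comes from universal graphs: cover each edge by several sparse subgraphs and give each subgraph its own coordinate. This idea is due to Alon and Capalbo [8]. The version with unicyclic subgraphs cut into small pieces is in [9], as is the type of counting that we use for the converse. A Cayley sum-graph version is in [10]. These works require the edges to be present in a sparse host. Here each edge must also be distinguished from every other pair, and the labels must lie on a sphere in three dimensions.

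In section 2 we state the results. The converse is proved in section 3 and the construction is given in section 4. Section 5 shows that the answer is the same on grids when cross talk is measured by first-order diffracted amplitudes. Section 6 treats Cayley graphs.

## 2 Formal result

The hologram is a cube ($d=3$) or a square in the plane $z=0$ ($d=2$), with a side of $N\ge1$ wavelengths. We measure spatial frequency in cycles per side, so wave vectors lie on the sphere $|\mathbf k|=N$. Let $\pi$ be the projection onto the first $d$ coordinates. Up to a constant, the number of degrees of freedom is
$$S=N^d .$$

Fix finitely many *apertures*, which are nonempty open subsets of the unit sphere. A *network* is a finite simple graph in which every vertex (neuron) is assigned to an aperture. Its edges are the synapses, and its *connectivity* is its maximum degree. An input plane and an output plane are two apertures. Synapses within one aperture are also allowed.

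A *placement* gives the neurons distinct wave vectors $\mathbf k_v$, with $\mathbf k_v/N$ in the aperture of $v$. The grating vector of an ordered pair is $\mathbf K_{uv}=\pi(\mathbf k_u-\mathbf k_v)$.

**Definition.** Two ordered pairs *collide* if their grating vectors are less than $1$ apart. A pair is *clear* if it collides with no other ordered pair of neurons, connected or not. A placement is *free of cross talk* if every synapse is clear.

A *grid* is a finite set of points of the sphere, called sites, whose images under $\pi$ are at least $1$ apart. Put
$$F=\min\{P,\ \sqrt S\,P^{1/D}\}.$$

**Theorem 1.** *Fix $d\in\{2,3\}$, the apertures, an integer $D\ge1$ and $\epsilon>0$. For all sufficiently large $N$ and every integer $1\le P\le N^2$, there is a grid of at most $P$ sites with the following property. Every network of connectivity at most $D$ with at most $N^{-\epsilon}F$ neurons has a placement on this grid that is free of cross talk.*

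For the converse, let $G_{h,D}$ have $h$ input neurons and $h$ output neurons, and let its synapses be the union of $D$ independent uniformly random perfect matchings between the two layers.

**Theorem 2.** *Let $N\ge1$ and $D\ge1$ be arbitrary, and let $C$ be a suitable absolute constant.*

1. *For any grid of $P$ sites, if $h\ge27\sqrt S\,P^{1/D}$, then $G_{h,D}$ has a placement on the grid free of cross talk with probability at most $2^{-Dh}$.*
2. *If $h\ge CN^{\min\{2,\ d/2+2/D\}}$, then $G_{h,D}$ has any placement free of cross talk, on a grid or not, with probability at most $2^{-Dh}$.*

A grid cannot hold more than $P$ neurons, so the two theorems match up to a factor $N^{o(1)}$. Say that the *dimension* is $\theta$ if the largest size at which all networks can be placed is $N^{\theta+o(1)}$. With unrestricted positions, the dimension is $\min\{2,d/2+2/D\}$. If only $N^{o(1)}$ sites per neuron are allowed, the dimension for $D\geq 2$ is $\min\{2,dD/(2D-2)\}$.

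| Connectivity $D$ | 2 | 3 | 4 | 5 | 6 | 10 | two full layers |
|---|---|---|---|---|---|---|---|
| Planar hologram | 2 | 5/3 | 3/2 | 7/5 | 4/3 | 6/5 | 1 |
| Volume hologram | 2 | 2 | 2 | 19/10 | 11/6 | 17/10 | 3/2 |
| Volume, $N^{o(1)}$ sites per neuron | 2 | 2 | 2 | 15/8 | 9/5 | 5/3 | 3/2 |

Table 1. The last column is the classical case.

The idea of the construction is as follows. We write the address of a site as a string of digits, and arrange that the two ends of each synapse share a fraction of about $2/D$ of their digits. The digits come from a Behrend set. As a result, any pair that collides with the synapse must reproduce each shared digit *at both of its ends*. This lowers the chance of a collision with an unrelated pair from about $1/S$ to about $1/(SP^{2/D})$, which is small enough when $n^2\ll SP^{2/D}$ for a network of $n$ neurons.

In a crystal, we must also gain a factor $N$ from the third component of the wave vector, which we are not free to choose. We do so by sharing digits on only one of the two transverse axes at each scale. This is where the number four enters.

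## 3 Random networks

**Proof of Theorem 2.** Fix the positions of the $2h$ neurons. The grating vectors of the clear input-output pairs are at least $1$ apart and lie in a ball of radius $2N$. Comparing volumes shows that there are at most
$$M=(4N+1)^d\le125S$$
such pairs. If input $u$ belongs to $e_u$ of them, they contain at most $\prod_u e_u\le(M/h)^h$ perfect matchings. Since $h!\ge(h/e)^h$, all synapses of $G_{h,D}$ are clear with probability at most $(eM/h^2)^{Dh}$.

There are at most $P^{2h}$ placements on the grid. The probability in part 1 is therefore at most
$$\left(\frac{eM\,P^{2/D}}{h^2}\right)^{Dh}.\tag{1}$$
Part 1 follows because $125e/27^2<1/2$.

For part 2, note that two inputs less than $1$ apart cause a collision at a synapse of either one. Hence $h=O(N^2)$ in any placement free of cross talk.

Next, move each neuron to the nearest point of a fixed $1/8$-net of the sphere with $O(N^2)$ points. The grating vector of every synapse remains at least $1/2$ from that of every other pair. The argument for (1), which did not use distinctness of positions, now applies with $M=(8N+1)^d$ and $P=O(N^2)$. ∎

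The constants do not depend on $D$. Thus a random network with $D\ge\log N$ is already limited to $O(N^{3/2})$ neurons in a crystal, just as a fully connected one is.

## 4 Sampling grids for sparse networks

In this section we prove Theorem 1. We may assume that $\epsilon<1$, and that $P\ge N^\epsilon$ since otherwise there are no neurons to place. We may also assume
$$D\ge2(d-1),$$
because $F=P$ whenever $D\le 2(d-1)$. Fix an integer $L>5/\epsilon$ and put $m=DL$. The positive constants $c,C$ may change from line to line. They depend only on $D$, $L$ and the apertures.

### 4.1 Blocks and classes

A *position* is a pair $(j,\sigma)$ consisting of a *level* $j\in\{0,\dots,m-1\}$ and an *axis* $\sigma\in\{x,y\}$. A set of positions is *rich* if it contains $4(L-1)$ positions, which for $d=3$ must lie on different levels.

**Lemma 3.** *For every network of connectivity at most $D$, one can assign to each position a partition of the neurons into blocks so that:*

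(a) *two neurons in a common block are at distance at most $4L$ in the network;*

(b) *for each synapse, the set of positions at which its ends lie in a common block is rich.*

**Proof.** Form an auxiliary bipartite graph whose left nodes are the pairs $(v,\sigma)$.

- If $d=3$, the right nodes are the synapses $e$, and $(v,\sigma)$ is linked to $e$ whenever $v\in e$.
- If $d=2$, the right nodes are the pairs $(e,\sigma)$, and $(v,\sigma)$ is linked to $(e,\sigma)$ whenever $v\in e$.

Left degrees are at most $D$, and right degrees equal $2(d-1)\le D$. By König's edge-coloring theorem, the links can be colored with $D$ colors so that links meeting at a node have different colors.

For a color $i$ and an axis $\sigma$, let $\Gamma_{i,\sigma}$ contain the arc $v\to u$ when the link from $(v,\sigma)$ to the right node of the synapse $vu$ has color $i$. Every out-degree is at most one. Each synapse occurs in four of these digraphs, and for $d=3$ the four colors are different.

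In a digraph with out-degrees at most one, each weak component has a vertex reachable from all its vertices. Choose such a root in each component of $\Gamma_{i,\sigma}$. Define the depth of a vertex as the least number of steps from it to its root.

Identify the $m$ levels with the pairs $(i,b)$, where $0\le b<L$. To obtain the partition at level $(i,b)$ and axis $\sigma$, delete from $\Gamma_{i,\sigma}$ all arcs whose tails have depth congruent to $b$ modulo $L$. The blocks are the weak components that remain. Each arc survives for $L-1$ values of $b$, which proves (b).

Depth decreases by one along every arc, except an arc leaving a root. Hence the depths of the tails along a surviving simple directed path form at most two runs of consecutive integers. Both runs avoid the residue $b$, so the path has at most $2(L-1)$ arcs. Each block again has a vertex reachable from all its vertices, and (a) follows. ∎

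At most $\kappa=D^{4L+2}$ neurons lie within distance $4L+1$ of a given neuron. Reserve $\kappa$ *classes* for each aperture, and number all the classes $1,\dots,\chi$. By greedy coloring, we can give each neuron a class of its aperture so that distinct neurons of the same class are more than $4L+1$ apart. This has the following consequence.

> (∗) The ends of a synapse $uv$ have different classes. A neuron other than $u$ in the class of $u$ shares no block with $u$ or with $v$.

### 4.2 Digits

The next lemma is Behrend's argument [6] with general coefficients.

**Lemma 4.** *For every sufficiently large integer $B$ there is a set $T$ of integers in $[0,B/(2\chi))$, with $|T|\ge cB^{1-2/L}$, that has the following property. If $\alpha\ne\beta$ are classes and $t,t',s'\in T$ satisfy*
$$\alpha t'-\beta s'=(\alpha-\beta)t,$$
*then $t'=s'=t$.*

**Proof.** Let $q=\lfloor\chi^{-1}(B/2\chi)^{1/L}\rfloor$. Some sphere about the origin contains at least $q^{L-2}/L$ vectors of $\{0,\dots,q-1\}^L$. Read these vectors as integers in base $\chi q$, and let $T$ be the resulting set.

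If $\alpha>\beta$, write the equation as $\alpha t'=\beta s'+(\alpha-\beta)t$. No carries occur, so the same equation holds for the vectors. A point of a sphere is a proper convex combination of two points of that sphere only if all three coincide. The case $\beta>\alpha$ is symmetric. ∎

### 4.3 Degeneracy curves

We call the first two coordinates of a vector its horizontal part.

**Lemma 5.** *There are constants $\eta,\Lambda>0$ such that the following holds for large $N$. For each class $\alpha$ there are $\mathbf o_\alpha\in\mathbb Z^2$ and wave vectors $\mathbf k_\alpha(X)$ in the aperture of $\alpha$, indexed by the integer points $X\in[0,\eta N]^2$. The horizontal part of $\mathbf k_\alpha(X)$ is $\mathbf o_\alpha+X$, and these horizontal parts are all distinct. Moreover, for $\alpha\neq\beta$:*

(a) *If $(\mathbf k_{\alpha'}(X'),\mathbf k_{\beta'}(Y'))$ collides with $(\mathbf k_\alpha(X),\mathbf k_\beta(Y))$, then $\alpha'=\alpha$, $\beta'=\beta$ and $X'-Y'=X-Y$.*

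(b) *Let $d=3$. If $(X',Y')$ and $(X'',Y'')$ both give such a collision, then $\Delta=X'-X''$ satisfies*
$$|\Delta_y|\le\Lambda\max\{1,|\Delta_x|\},\qquad|\Delta_x|\le\Lambda\max\{1,|\Delta_y|\}.$$

**Proof.** For each class choose a unit vector $(x_\alpha,y_\alpha,z_\alpha)$ in its aperture with $z_\alpha\ne0$, and write $\mathbf p_\alpha=(x_\alpha,y_\alpha)$. We require that:

- the vectors $\mathbf p_\alpha-\mathbf p_\beta$, for ordered pairs $\alpha\ne\beta$, are nonzero and distinct;
- the numbers $x_\alpha/z_\alpha$ are distinct, and so are the numbers $y_\alpha/z_\alpha$.

Each requirement fails only on a nowhere dense set of choices, so all of them can be met.

Near the chosen point, the unit sphere is the graph of a smooth function $f_\alpha$, with $\nabla f_\alpha(\mathbf p_\alpha)=-(x_\alpha/z_\alpha,\,y_\alpha/z_\alpha)$. By continuity there are $\eta,\gamma\in(0,1)$ for which the squares $R_\alpha=\mathbf p_\alpha+[-2\eta,2\eta]^2$ have these properties:

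- The graph of $f_\alpha$ over $R_\alpha$ lies in the aperture.
- The sets $R_\alpha-R_\beta$, for $\alpha\ne\beta$, are disjoint from each other and from $[-4\eta,4\eta]^2$.
- For $\alpha\ne\beta$, $\mathbf p\in R_\alpha$ and $\mathbf p'\in R_\beta$, both components of $\nabla f_\alpha(\mathbf p)-\nabla f_\beta(\mathbf p')$ have absolute value in $[\gamma,1/\gamma]$.

Let $\mathbf o_\alpha$ be $N\mathbf p_\alpha$ rounded down in each coordinate, and put
$$\mathbf k_\alpha(X)=\Big(\mathbf o_\alpha+X,\ Nf_\alpha\big((\mathbf o_\alpha+X)/N\big)\Big).$$
Horizontal parts are integer vectors, so colliding pairs have equal horizontal differences. The second property now gives (a), and also the distinctness of the horizontal parts.

For (b), consider
$$\Phi(Z)=Nf_\alpha\big((\mathbf o_\alpha+Z)/N\big)-Nf_\beta\big((\mathbf o_\beta+Z-X+Y)/N\big)$$
on the convex set where $Z$ and $Z-X+Y$ both lie in $[0,\eta N]^2$. The values $\Phi(X')$ and $\Phi(X'')$ are each within $1$ of $\Phi(X)$. By the mean value theorem, $|g_x\Delta_x+g_y\Delta_y|<2$ for some $g_x,g_y$ with absolute values in $[\gamma,1/\gamma]$. Take $\Lambda=3/\gamma^2$. ∎

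### 4.4 The grid

Let $c_0=\min\{1/\chi,\eta^2/4\}$, and put
$$B=\lfloor(c_0P)^{1/(2m)}\rfloor,\qquad Q=\lfloor\eta N/(2B^m)\rfloor .$$
Then $B\to\infty$, $Q\ge1$, and
$$cP\le B^{2m}\le P/\chi,\qquad \eta N/4\le QB^m\le\eta N/2.\tag{2}$$

A *label* is an array $\mathbf t=(t_{j,\sigma})\in T^{2m}$. For each class $\alpha$ and label $\mathbf t$, we will choose an *offset* $\xi(\alpha,\mathbf t)\in\{0,\dots,Q-1\}^2$. The corresponding site is $\mathbf k_\alpha(X)$, where
$$X_\sigma=\xi_\sigma(\alpha,\mathbf t)+2Q\sum_{j=0}^{m-1}\alpha\,t_{j,\sigma}B^j .\tag{3}$$
This gives a grid of $\chi|T|^{2m}\le P$ sites.

Equation (3) is an expansion with one bottom digit of radix $2Q$ and $m$ digits of radix $B$. Every digit is less than half its radix, so the equation $X'+Y=X+Y'$ of Lemma 5(a) holds digit by digit. Thus, if sites with labels $(\mathbf t',\mathbf s')$ collide with sites with labels $(\mathbf t,\mathbf s)$ in the classes $\alpha\neq\beta$, then
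$$\alpha t'_{j,\sigma}-\beta s'_{j,\sigma}=\alpha t_{j,\sigma}-\beta s_{j,\sigma}\quad\text{at every position.}\tag{4}$$

For a set $J$ of positions, consider the following experiment. Choose $\mathbf t,\mathbf t',\mathbf s'$ independently and uniformly from $T^{2m}$. Let $\mathbf s$ agree with $\mathbf t$ on $J$, and choose its other entries independently and uniformly from $T$. Let $p(\alpha,\beta,J)$ be the probability that $\mathbf t'\ne\mathbf t$, that $\mathbf s'\ne\mathbf s$, and that the pair of sites $((\alpha,\mathbf t'),(\beta,\mathbf s'))$ collides with the pair $((\alpha,\mathbf t),(\beta,\mathbf s))$.

**Lemma 6.** *The offsets can be chosen so that, for all $\alpha\ne\beta$ and all rich $J$,*
$$p(\alpha,\beta,J)\le p_1:=\frac{CN^{10/L}}{S\,P^{2/D}} .$$

**Proof.** Choose all offsets independently and uniformly. The number of triples $(\alpha,\beta,J)$ is bounded, so it suffices to bound the expectation of each $p(\alpha,\beta,J)$.

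When $\mathbf t'\ne\mathbf t$ and $\mathbf s'\ne\mathbf s$, the four sites are distinct and their offsets are independent. The expectation is therefore at most the probability of a collision when the four offsets are drawn afresh, independently of each other and of the labels.

In this modified experiment, condition on the first pair $(X,Y)$. The second pair $(X',Y')$ is uniform on a set of $Q^4|T|^{4m}$ elements. We count the elements that give a collision. Each is determined by $X'$. By (4) and Lemma 4, the digit of $X'$ is forced at every position of $J$.

If $d=2$, this leaves at most $Q^2B^{2m-4(L-1)}$ possibilities.

If $d=3$, reveal the digits of $X'$ one level at a time, starting from the top. Suppose that all digits above level $j$ are known, together with the level-$j$ digit on one axis. The coordinate on that axis is then confined to an interval of length $W=2QB^j$. By Lemma 5(b), the other coordinate is confined to an interval of length $\Lambda W$. Its level-$j$ digit therefore has at most $\Lambda+2$ possible values.

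Hence a level that meets $J$ offers at most $\Lambda+2$ choices, and any other level offers at most $(\Lambda+2)B$. In the same way, the bottom digits offer at most $(\Lambda+2)Q$ choices. Since $J$ meets at least $4(L-1)$ levels, there are at most $CQB^{m-4(L-1)}$ possibilities.

In both cases the count is at most $C(QB^m)^{4-d}B^{-4(L-1)}$. By (2), the probability is at most
$$C\,N^{-d}\,B^{-4L}\,B^4\,(B/|T|)^{4m}.$$
Finally, $m=DL$ and $B^{2m}\le N^2$ give
$$B^{4L}=(B^{2m})^{2/D}\ge cP^{2/D},\qquad B^4\le N^{2/L},\qquad(B/|T|)^{4m}\le CN^{8/L}.\qquad∎$$

Fix these offsets. The grid is now determined, and it does not depend on the network. We will also use the estimate
$$p_0:=|T|^{-2m}\le CN^{4/L}/P .$$

### 4.5 Placing the neurons

We use the following form of the Lovász local lemma, obtained from [11, Lemma 5.1.1] by taking the weights to be twice the probabilities. Let finitely many bad events be determined by independent random variables. Suppose that, for each bad event, the probabilities of the bad events sharing a variable with it, itself included, sum to at most $1/4$. Then some outcome avoids them all.

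**Proof of Theorem 1.** Take a network of connectivity at most $D$ with $n\le N^{-\epsilon}F$ neurons, and give it blocks and classes as in section 4.1. For each position and each block of its partition, draw an independent uniform element of $T$. The label $\mathbf t(v)$ of a neuron consists of the elements drawn for its $2m$ blocks. Put $v$ at the site given by its class and label.

There are two types of bad event.

*Type I.* Two distinct neurons of the same class have the same label. They share no block, so this has probability $p_0$.

*Type II.* Here $uv$ is a synapse, $u'\ne u$ is in the class of $u$, and $v'\ne v$ is in the class of $v$. The event is that $\mathbf t(u')\ne\mathbf t(u)$, that $\mathbf t(v')\ne\mathbf t(v)$, and that $(u',v')$ collides with $(u,v)$. By (∗), the variables of $u',v'$ are disjoint from those of $u,v$. There are two cases.

- Suppose that $u'$ and $v'$ share no block. The four labels are then distributed as in Lemma 6, with $J$ the set of positions at which $u$ and $v$ share a block. This set is rich, so the probability is at most $p_1$.
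- Suppose that they share some block. Condition on the labels of $u$ and $v$. Each of the $2m$ equations (4) holds with probability at most $1/|T|$, independently of the others. This includes positions at which $u'$ and $v'$ share a block, because $\alpha-\beta\ne0$. The probability is therefore at most $p_0$.

A given neuron takes part in at most $n$ events of type I. It takes part in at most $4Dn^2$ events of type II in the first case, and at most $4D\kappa n$ in the second. The total probability of these events is at most
$$\delta=(1+4D\kappa)\,np_0+4Dn^2p_1\le C\big(N^{4/L-\epsilon}+N^{10/L-2\epsilon}\big),$$
which tends to zero because $L>5/\epsilon$.

A bad event involves at most four neurons, and at most $4\kappa$ neurons share a block with one of these. The sum in the local lemma is therefore at most $4\kappa\delta$, which is below $1/4$ for large $N$. Choose an outcome with no bad event.

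Since no event of type I occurs, the neurons occupy distinct sites. Suppose that a synapse $(u,v)$ collides with an ordered pair $(u',v')$. By Lemma 5(a), $u'$ is in the class of $u$ and $v'$ is in the class of $v$. By (4), $\mathbf t(u')=\mathbf t(u)$ if and only if $\mathbf t(v')=\mathbf t(v)$.

If both equalities failed, an event of type II would occur. So both hold, and the absence of type I events gives $(u',v')=(u,v)$. Hence every synapse is clear. ∎

## 5 Diffracted amplitudes

The definition of a collision treats Bragg selectivity as a sharp cutoff. We now check that the result on grids does not depend on this idealization.

Let the hologram be a real function $\phi$ on the unit cube or square centered at the origin. To first order in $\phi$, we take the coupling between $u$ and $v$ to be
$$\hat\phi(\mathbf K_{uv})=\int\phi(\mathbf r)\,e^{-2\pi i\,\mathbf K_{uv}\cdot\mathbf r}\,d\mathbf r .$$
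Call an input-output pair *isolable* if some $\phi$ with $\|\phi\|_1\le2^N$ gives it coupling $1$, while the squared magnitudes of the couplings of all other input-output pairs sum to at most $1$. This requirement allows substantial leakage and an exponentially large dynamic range.

**Proposition 7.**

1. *Fix $A>0$. In Theorem 1, the grid and the placement of an $n$-neuron network can be chosen with the following property. For any weights with $w_{vu}=\overline{w_{uv}}$ and $|w_{uv}|\le1$ that vanish off the synapses, some real $\phi$ with $\|\phi\|_1\le Dn$ satisfies $|\hat\phi(\mathbf K_{uv})-w_{uv}|\le N^{-A}$ for every pair.*
2. *For grids of $P\le N^2$ sites, part 1 of Theorem 2 remains true if the synapses are only required to be isolable, with another absolute constant in place of $27$.*

**Proof.** For part 1, let $\tau=\epsilon/6$, where we may assume $\epsilon<1$. Apply Theorem 1 with $N^{1-\tau}$, $\min\{P,\lfloor N^{2-2\tau}\rfloor\}$ and $\tau$ in place of $N$, $P$ and $\epsilon$. For large $N$ this accommodates at least $N^{-5\tau}F$ neurons. Now multiply all wave vectors by $N^\tau$. The grating vector of each synapse is then at least $N^\tau$ from that of any other ordered pair.

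Fix a smooth $\psi\ge0$ with integral $1$, supported inside the hologram, and put
$$\phi(\mathbf r)=\psi(\mathbf r)\sum_{(u,v)}w_{uv}\,e^{2\pi i\,\mathbf K_{uv}\cdot\mathbf r}.$$
This function is real, and the sum has at most $Dn$ nonzero terms. The error at any pair is at most $Dn\sup_{|\mathbf K|\ge N^\tau}|\hat\psi(\mathbf K)|$, which decays faster than any power of $N$.

For part 2, fix a placement with $M\le N^4$ isolable pairs. By the derivation of (1), it suffices to show that $M=O(S)$. Let $H$ be the $M\times M$ matrix whose rows list the couplings of these pairs under the $M$ isolating holograms. Its diagonal entries are $1$, and its squared Frobenius norm is at most $2M$.

We always have $|2\pi\mathbf K\cdot\mathbf r|\le11N$. Replace the exponential by its Taylor polynomial of degree less than $g=\lceil60N\rceil$. The error is at most $(11eN/g)^g\le2^{-60N}$, so each entry of $H$ changes by at most $2^{-59N}$.

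The rows of the new matrix $H'$ are evaluations of polynomials in $\mathbf K$ of degree less than $g$. Its rank is therefore at most $g^d$. Also, $|\operatorname{tr}H'|\ge M/2$ and $\|H'\|_F^2\le3M$. Hence
$$g^d\ge\operatorname{rank}H'\ge\frac{|\operatorname{tr}H'|^2}{\|H'\|_F^2}\ge\frac M{12}.\qquad∎$$

## 6 Cayley graphs

Babai and Sós [12] proved that every $n$-vertex graph is an induced subgraph of a Cayley graph of a cyclic group of order $O(n^2)$. For unrestricted graphs this order is best possible; see [13] for a recent account and for results on particular families. The planar case of our construction gives the exponent for bounded degree.

**Corollary 8.** *Fix $D\ge2$. Every $n$-vertex graph of maximum degree at most $D$ is an induced subgraph of a Cayley graph of a cyclic group of order at most $n^{2D/(D+2)+o(1)}$. The exponent cannot be lowered, even if all finite abelian groups are allowed.*

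**Proof.** Apply section 4 with $d=2$, an integer $N$, and $P=N^2$. This places any such graph with $n\le N^{1+2/D-\epsilon}$ at integer points of $[-N,N]^2$, so that the difference along each edge is attained by no other ordered pair.

The homomorphism $(x,y)\mapsto x+(4N+1)y$ modulo $(4N+1)^2$ sends no nonzero integer point of $[-4N,4N]^2$ to zero. It therefore preserves both this property and the distinctness of the points. Take the differences along the edges as the connection set, and let $\epsilon\to0$.

For $D=2$ the lower bound is trivial. For $D\ge3$, put $q=\lfloor e^{-2}h^{2D/(D+2)}\rfloor$, which exceeds $Dh$ for large $h$. There are at most $q^2$ abelian groups of order at most $q$. A two-layer graph induced in a Cayley graph of one of them is determined by the group, the images of the $2h$ vertices, and the set of input-output differences along its edges. This set has at most $Dh$ elements when the degrees are at most $D$.

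There are thus at most $q^{2+2h}(eq/(Dh))^{Dh}$ such graphs. The random graph $G_{h,D}$ equals any one of them with probability at most $(D^h/h!)^D\le(eD/h)^{Dh}$. The product of these two bounds is at most $q^2e^{-4h}$, which tends to zero. ∎

## 7 Conclusion

For fixed connectivity $D$, the number of arbitrarily wired neurons that a hologram can serve without cross talk on the best grid of $P\le N^2$ sites is
$$\min\{P,\ \sqrt S\,P^{1/D}\}\,N^{-o(1)} .$$
The factor $\sqrt S$ is the classical limit, and the factor $P^{1/D}$ is gained by choosing where each neuron sits. A planar hologram retains the full dimension $2$ up to connectivity two, and a volume hologram retains it up to connectivity four.

The results are asymptotic and concern first-order diffraction at one wavelength. The constants in the construction are very large. The placement depends on the wiring diagram, though not on the weights, and it need not preserve the geometry of an input image.

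Theorem 1 cannot be made uniform in $D$ for general networks. To see this, place a complete graph on $n$ neurons in a crystal, and divide the sphere into at most $n/2$ cells of diameter $O(N/\sqrt n)$. At least $n/2$ pairs lie in a common cell. If all pairs are clear, their grating vectors are $1$-separated in a ball of radius $O(N/\sqrt n)$, which forces $n=O(N^{6/5})$. We do not know the correct dimension for this fully recurrent case. Nor do we know whether the factor $N^{o(1)}$ can be removed for fixed $D$.
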